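# Behaviourally correct versus distribution-free learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner reading examples of an unknown function can make two kinds of promise. It can promise to be exactly right from some moment on, without saying when; this is identification in the limit [8]. Or it can promise to be nearly right after a number of examples which does not depend on how the examples are distributed [19]. Menzel and Stephan [14] studied learners whose one sequence of hypotheses both identifies and approximates.

For syntactic convergence (Ex-learning) they found an obstacle: the combination forces some form of consistency with the data. For semantic convergence (BC-learning) they found none, as long as the number of examples may depend on the distribution. One simply patches the data into the current program [14, Theorem 4.3]. The remaining combination, BC-learning with *distribution-free* approximation, is covered by their definitions but not examined, and we know of no later treatment. As patching makes every BC-learner consistent, one might expect it to be free of charge, too. We ask:

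*If a class is BC-learnable and can also be approximated in a distribution-free way, when can a single learner do both?*

The answer uses *rules*. A rule of order $k$ derives, among any $k$ values of a function, at least one from the others; programs are the case $k=1$. We show that a combined learner exists exactly when rules for the class can be learned consistently (Theorem 4.4). For $\{0,1\}$-valued classes whose finite parts can be recognized, this becomes an effective covering by classes of finite *star number*, a parameter from active learning (Theorem 5.2).

The border runs through elementary geometry. For finite unions of intervals on the line the combination is always possible. But there is a class of halfplanes which is Ex-learnable and PAC-learnable, and which no distribution-free approximator BC-learns, even if any fixed number of errors is tolerated (Theorem 6.2).

Earlier combinations of identification with approximation [6,7] use non-probabilistic notions of closeness, while work on computable statistical learning [17,18] does not demand identification. Several of our tools come from elsewhere. Rules are an effective version of the inference dimension of Kane, Lovett, Moran and Zhang [12], who noted its relation to the star number of Hanneke and Yang [10]. That finite inference dimension permits learning without false predictions, in the sense of Rivest and Sloan [16], is shown in [11,12]. The new point is that mere convergence in the limit forces this structure upon a computable approximator, although the approximator is allowed to make false predictions. We also use sample compression [13], locking sequences [2], majority votes [15], and trees similar to the star trees of [9].

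REC is the class of total recursive functions from $\mathbb N$ to $\mathbb N$, and $\varphi$ is an acceptable numbering. Functions are identified with their graphs. For a finite function $\rho$, we write $\rho-x$ for $\rho$ with $x$ removed from its domain. A *sample* of a class $S$ is a finite function with an extension in $S$, and $S_\sigma=\{f\in S:\sigma\subseteq f\}$. A *table* is a finite function, given by a program in a recognizable standard form which lists it.

Section 2 recalls the learning criteria and Section 3 introduces rules. Section 4 contains the general characterization, Section 5 its combinatorial form, and Section 6 the results on hypotheses with errors.

## 2 Identification and Approximation

We follow [14]. A *learner* is a partial recursive map from finite sequences of pairs to $\mathbb N\cup\{?\}$ whose domain is closed under prefixes. Its outputs other than $?$ are its *hypotheses* $e_0,e_1,\dots$. The pairs $(x,f(x))$ are the *examples* of $f$. An infinite sequence of examples in which all of them occur is a *valid description* of $f$.

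**Definition 2.1 (Inductive Learning [1,4,8]).** Let a learner output infinitely many hypotheses on a sequence of examples of $f$. On this sequence it

- **Ex-learns** $f$ iff almost all $e_n$ are the same program for $f$;
- **BC-learns** $f$ iff almost all $e_n$ are programs for $f$;
- **BC$^a$-learns** (**BC$^*$-learns**) $f$ iff almost all $\varphi_{e_n}$ are wrong or undefined at no more than $a$ (at only finitely many) places.

For each such type $T$, a class $S$ is $T$-learnable iff one learner $T$-learns every $f\in S$ on all valid descriptions.

Random examples have arguments drawn independently from a distribution $pr$ on $\mathbb N$. The distribution is *fair* if every point has positive probability, and then it produces a valid description with probability 1. A partial function $\psi$, or a program for it, is called *$n$-good* (for $f$ and $pr$) iff
$$pr(\{x:\psi(x)\text{ is undefined or differs from }f(x)\})<\tfrac1{n+1}.$$

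**Definition 2.2 (Distribution-Free Approximation [14]).** A learner is a **DF-approximator** of $S$ iff for all $f\in S$ and $n$ there is a bound $s_{f,n}\ge1$ such that for every $pr$, with probability greater than $\frac n{n+1}$, the hypothesis $e_n$ is output within $s_{f,n}$ examples and is $n$-good. It is a **PAC-approximator** iff the bounds can be chosen independently of $f$.

It is a **$T$+DF-learner** (**$T$+PAC-learner**) of $S$ iff, in addition, it $T$-learns every $f\in S$ with probability 1 under every fair distribution.

Running time is not restricted. The *distance* of two distributions is the largest difference of their values on any set.

**Fact 2.3 (Simulating a Learner).**

(a) *A DF-approximator of $S$ is defined on every finite sequence of examples of any $f\in S$.*

(b) *If two distributions of examples have distance $d$, then the probabilities of an event determined by the first $s$ examples differ by at most $sd$.*

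*Proof.* (a) Suppose the learner is undefined on a sequence of length $m$. Choose $pr$ giving this sequence a probability $\alpha>0$, and $n\ge m$ with $\frac1{n+1}\le\alpha$. Then with probability at least $\frac1{n+1}$ there is no $e_n$, a contradiction. For (b), exchange the distributions one example at a time. $\square$

## 3 Rules

**Definition 3.1 (Rule).** Let $k\ge1$. A **rule of order $k$** is an r.e. set $R$ of pairs $(\rho,x)$, where $\rho$ is a function with exactly $k$ elements and $x\in dom(\rho)$.

- $R$ is **sound** for $f$ iff $(\rho,x)\in R$ and $\rho-x\subseteq f$ imply $\rho\subseteq f$.
- $R$ is **complete** on a partial or total function $\tau$ iff for every $k$-element $\rho\subseteq\tau$ there is an $x$ with $(\rho,x)\in R$.
- $R$ **describes** $f$ iff it is sound for $f$ and complete on $f$.

A code of a rule consists of its order and an r.e. index. A sequence $R_0,R_1,\dots$ is **uniformly recursive** iff its orders $k_i$ are computable from $i$ and the relation $(\rho,x)\in R_i$ is recursive.

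The pair $(\rho,x)$ says that the value at $x$ is right provided the other values are. A rule of order 1 which describes $f$ just enumerates the graph of $f$. A rule of higher order may describe very many functions.

**Example 3.2 (Courses of Values).** Let $\hat f(x)=\langle f(0),\dots,f(x)\rangle$. Of any two values of $\hat f$, the earlier can be read off from the later. So a single recursive rule of order 2 describes every $\hat f$.

**Definition 3.3 (Consistent Rule Learner).** A **consistent rule learner** for $S$ is a partial recursive map $M$ such that for all $f\in S$,

- on every finite sequence of examples of $f$, $M$ outputs the code of a rule which is complete on these examples;
- on every valid description of $f$, the outputs of $M$ converge to one code of a rule describing $f$.

We next turn rules into tables. Fix an enumeration of a rule $R$ of order $k$ with at most one pair per step. For a $k$-element function $\rho$, let $(\rho,x(\rho))$ be the first pair enumerated with first component $\rho$, if there is one, and let $t(\rho)$ be the step at which it appears. If $R$ is complete on a finite function $\kappa$, let $t(\kappa)$ be the maximum of $t(\rho)$ over the $k$-element $\rho\subseteq\kappa$, or 0 if there are none.

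The table $h_{R,\kappa}$ extends $\kappa$ as follows. Its value at $x\notin dom(\kappa)$ is $\rho(x)$ for the first pair $(\rho,x)$ with $\rho-x\subseteq\kappa$ enumerated within $t(\kappa)$ steps, and it is undefined if there is no such pair. This table can be computed from $\kappa$ and a code of $R$. If $\kappa\subseteq f$ and $R$ is sound for $f$, then $h_{R,\kappa}\subseteq f$.

A *block* is a sequence of $m$ examples; let $\tau$ be the function they form. We say that $R$ *compresses* the block *to the table* $h_{R,\kappa}$ iff $R$ is complete on $\tau$ and
$$\kappa\subseteq\tau\subseteq h_{R,\kappa},\qquad|\kappa|\le\sqrt m .$$

**Proposition 3.4 (Compression).**

(a) *For every $k$ there is an $m_k$ such that a rule of order $k$ which is sound for $f$ compresses every block of at least $m_k$ examples of $f$ on which it is complete.*

(b) *For any $R,f,pr,n$, the probability that $R$ compresses a random block of length $m$ to some table which is not $n$-good is at most*
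$$\beta(m,n)=(m+1)^{\sqrt m}\exp\Big(-\frac{m-\sqrt m}{n+1}\Big).$$

*Proof.* (a) Start with $Y=\tau$ and $\kappa=\emptyset$. While $r=|Y|\ge k$, do the following. Assign to each $k$-element $\rho\subseteq Y$ the function $\rho-x(\rho)$. Some $\sigma$ is assigned at least
$$\binom rk\Big/\binom r{k-1}=\frac{r-k+1}{k}$$
times. Add $\sigma$ to $\kappa$, and remove from $Y$ all elements of those $\rho$ to which $\sigma$ is assigned. This removes at least $k-1+\frac{r-k+1}k\ge\frac rk$ elements.

For $m\ge2$ the loop ends after at most $\lceil k\ln m\rceil$ passes. Add to $\kappa$ the rest of $Y$ and, if $|\tau|\ge k$, a $k$-element $\rho\subseteq\tau$ with maximal $t(\rho)$. Then $t(\kappa)=t(\tau)$, so $h_{R,\kappa}$ is defined on all of $dom(\tau)$. By soundness it extends $\tau$. Finally, $|\kappa|\le k\lceil k\ln m\rceil+2k\le\sqrt m$ for large $m$.

(b) This is the argument of [13]. There are at most $(m+1)^{\sqrt m}$ sets of at most $\sqrt m$ positions in the block. The examples at such a set of positions determine $\kappa$ and, if it exists, $h_{R,\kappa}$. If this table is not $n$-good, it agrees with all the other examples with probability at most $(1-\frac1{n+1})^{m-\sqrt m}$. $\square$

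For the rest of the paper we fix computable block lengths $m(n,j)\ge n+j$, for $n\ge0$ and $j\ge1$, such that
$$m(n,j)\cdot\beta(m(n,j),n)\le\frac{2^{-j}}{4(n+1)}.\tag{1}$$

## 4 Combining BC-Learning with Distribution-Free Approximation

A learner which converges only with probability 1 need not have locking sequences. It does have a locking distribution, which keeps it under control wherever a small remaining mass is placed.

**Proposition 4.1 (Locking Distributions).** *Let $L$ be a BC+DF-learner of $S$ and $f\in S$. There are a number $N$, a rational $\epsilon\in(0,1)$ and a rational distribution $p$ with finite support such that for all $n\ge N$ and all distributions $\nu$, the event*
$$e_n\text{ is output and }\varphi_{e_n}\ne f$$
*has probability at most $\frac12$ under $(1-\epsilon)p+\epsilon\nu$.*

*Proof.* The distributions on $\mathbb N$ form a complete metric space. Let $q_n(pr)$ be the probability of the displayed event. It is the supremum over $s$ of the probabilities that such an $e_n$ is output within $s$ examples, and these are continuous in $pr$ by Fact 2.3(b). Hence
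$$F_N=\{pr:(\forall n\ge N)[q_n(pr)\le\tfrac12]\}$$
is closed. For fair $pr$, convergence with probability 1 gives $q_n(pr)\to0$. So the space is covered by the sets $F_N$ and the nowhere dense sets $\{pr:pr(\{x\})=0\}$, $x\in\mathbb N$. By Baire's theorem some $F_N$ has an interior point. We can take for it a rational $p$ with finite support, as these are dense. Since $(1-\epsilon)p+\epsilon\nu$ has distance at most $\epsilon$ from $p$, any sufficiently small $\epsilon$ will do. $\square$

The next step rests on two observations. A learner which reads far fewer than $k$ examples hardly notices the removal of one of $k$ equally likely points, so it must derive the value at such a point from the others. Moreover, although we cannot decide whether a hypothesis halts, we can decide whether it is output early. The approximation guarantee then vouches for its halting.

**Proposition 4.2 (Extracting Rules).** *If $S$ has a BC+DF-learner, then $S$ has a consistent rule learner.*

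*Proof.* Let $L$ be the given learner. List effectively all tuples $i=(\pi,p,\epsilon,n,s)$ in which $\pi$ is a non-empty finite function, $p$ is a rational distribution on $dom(\pi)$, $\epsilon\in(0,1)$ is rational, $\frac1{n+1}\le\frac\epsilon{10}$, and $s\ge1$. Put $k=10s$.

For a non-empty finite function $\sigma$ compatible with $\pi$, let $Q_\sigma$ be the following distribution of examples. With probability $1-\epsilon$ take an element of $\pi$ according to $p$, and with probability $\epsilon$ take an element of $\sigma$ uniformly. Let $E(x,y)$ be the event that $L$ outputs $e_n$ within $s$ examples and $\varphi_{e_n}(x)\downarrow=y$. For $k$-element $\rho$ compatible with $\pi$ and $x\in dom(\rho)$, define:

- $(\rho,x)\in R_i$ iff $E(x,\rho(x))$ has probability greater than $\frac12$ under $Q_{\rho-x}$;
- $\rho$ *passes test $i$* iff, under $Q_\rho$, $L$ outputs $e_n$ within $s$ examples with probability greater than $\frac9{10}$.

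Each condition involves finitely many input sequences with rational probabilities. Thus $R_i$ is a rule of order $k$, with a code computable from $i$. By Fact 2.3(a), the test can be decided whenever $\pi\cup\rho$ is a sample of $S$.

(a) *If $\pi\cup\rho$ is a sample of $S$ and $\rho$ passes test $i$, then $(\rho,x)\in R_i$ for some $x$.*

Here $Q_\rho$ produces examples of a function in $S$. So with probability greater than $\frac9{10}$, $e_n$ is output at some time and is $n$-good. In that case $\varphi_{e_n}$ agrees with $\rho$ on more than $\frac9{10}$ of its domain, because $\frac1{n+1}\le\frac\epsilon{10}$. As the test is passed, with probability greater than $\frac8{10}$ such an $e_n$ is output within $s$ examples. By averaging, there is an $x\in dom(\rho)$ for which $E(x,\rho(x))$ has probability greater than $0.72$ under $Q_\rho$. The distance of $Q_\rho$ and $Q_{\rho-x}$ is at most $\frac1k$. So under $Q_{\rho-x}$ the probability exceeds $0.72-\frac sk=0.62$.

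(b) *For every $f\in S$ there is an $i$ such that $\pi\subseteq f$, all $k$-element $\rho\subseteq f$ pass test $i$, and $R_i$ is sound for $f$.*

Take $N,\epsilon,p$ from Proposition 4.1, and let $\pi$ be the restriction of $f$ to the support of $p$. Choose $n\ge N$ with $\frac1{n+1}\le\frac\epsilon{10}$, and let $s=s_{f,n}$. All the tests are passed, since $s_{f,n}$ works for every distribution. If $(\rho,x)\in R_i$ with $\rho-x\subseteq f$ and $\rho(x)\ne f(x)$, then Proposition 4.1 would fail for the uniform distribution $\nu$ on $dom(\rho-x)$.

(c) *The rule learner.* On the empty input, $M$ outputs any rule. On $m\ge1$ examples forming a function $\tau$, it outputs $R_i$ for the first $i$ such that

- $\pi\subseteq\tau$;
- every $k$-element $\rho\subseteq\tau$ passes test $i$;
- no $(\rho,x)$ enumerated into $R_i$ within $m$ steps has $\rho-x\subseteq\tau$, $x\in dom(\tau)$ and $\rho(x)\ne\tau(x)$.

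For a sample $\tau$ of $S$ these conditions can be decided in the given order. Any $i$ with $\pi\subseteq\tau$ and $k>|\tau|$ satisfies them, so the search ends. By (a), the output is complete on $\tau$.

Consider a valid description of $f\in S$. For each $i$, the first condition stays true once it is true, and from then on the others stay false once they are false. So every $i$ qualifies either almost always or only finitely often. By (b), some $i$ qualifies almost always, and $M$ converges to the first such $i$. Its rule is complete on $f$ by (a), and sound for $f$ by the third condition. $\square$

**Definition 4.3 (Eventually Safe).** A learner is **eventually safe** on $S$ iff on every valid description of any $f\in S$ it outputs infinitely many hypotheses, almost all of which are tables contained in $f$.

From some point on, such a learner says explicitly where it has no opinion and is right everywhere else. This is a limiting form of the requirement in [16].

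**Theorem 4.4 (Characterization of the Combination).** *For every class $S\subseteq\mathrm{REC}$, the following are equivalent.*

(1) *$S$ has a BC+DF-learner.*

(2) *$S$ is BC-learnable, has a DF-approximator, and has a consistent rule learner.*

(3) *$S$ is BC-learnable and has an eventually safe DF-approximator.*

*The same holds with PAC in place of DF. In both versions, the learner in (1) can be chosen to BC-learn $S$ on all valid descriptions.*

*Proof.* (1) $\Rightarrow$ (2). By Proposition 4.2, it remains to obtain BC-learnability from success with probability 1. We use a majority vote as in [15]. Fix $pr(\{x\})=2^{-x-1}$. Once $f(0),\dots,f(m-1)$ are known, simulate the given learner on all sequences of $m$ examples with arguments below $m$. Let $n(m)$ be the largest $n\le m$ such that those sequences on which $e_n$ appears have total probability above $\frac34$, or 0 if there is no such $n$. Output a program which, on input $x$, searches for a $y$ such that the simulated sequences with $\varphi_{e_{n(m)}}(x)\downarrow=y$ have probability above $\frac12$.

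The simulated sequences have total probability $(1-2^{-m})^m\to1$, so $n(m)\to\infty$. Also $q_n(pr)\to0$, in the notation of Proposition 4.1. Hence for almost all $m$ the programs for $f$ carry a weight above $\frac12$, and the vote computes $f$.

(2) $\Rightarrow$ (3). Let $A$ be the approximator and $M$ the rule learner. The new learner produces its $n$'th hypothesis in stage $n$, which consists of rounds $j=1,2,\dots$. Round $j$ is as follows.

1. Let $R$ be the output of $M$ on all examples read so far. Read a block of $m(n,j)$ new examples.
2. If $M$ gives the same output after this block and $R$ compresses the block to some table, then output such a table and end the stage.
3. Otherwise, if $A$, run on the examples of the present stage only, has produced its hypothesis number $4n+3$, then output that hypothesis and end the stage.
4. Otherwise go to the next round.

Let $f\in S$. Step 2 is effective, since an unchanged output of $M$ guarantees that $R$ is complete on the block. Step 3 is effective by Fact 2.3(a). Under any $pr$, the examples read after the start of a stage or round are independent of the earlier ones. The $n$'th hypothesis can fail in three ways.

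- *It comes from step 2 and is not $n$-good.* In each round $R$ is fixed before the block is drawn. By Proposition 3.4(b) and inequality (1), summed over the rounds, this has probability at most $\frac1{4(n+1)}$.
- *It comes from step 3 and is not $n$-good.* By the guarantee of $A$, this has probability less than $\frac1{4(n+1)}$.
- *It is late.* Let $r=4(n+1)^2\ge4n+3$, and let $s$ be the bound of $A$ for $f$ and $r$. Each of the stages $0,\dots,n$, once begun, ends by round $s$ except with probability less than $\frac1r$. So, except with probability less than $\frac1{4(n+1)}$, all of them end within $\sum_{n'\le n}\sum_{j\le s}m(n',j)$ examples.

The three probabilities add up to less than $\frac1{n+1}$. The bound on the examples does not depend on $pr$, and it depends on $f$ only through the bound of $A$.

On a valid description of $f$, $M$ converges to a rule describing $f$, say of order $k$. By Proposition 3.4(a), any round begun after convergence with $n+j\ge m_k$ ends its stage in step 2. So every stage ends, and almost all stages end with a table, which by soundness is contained in $f$.

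(3) $\Rightarrow$ (1). Run the safe approximator and a BC-learner side by side. When the approximator outputs a table, output a program which follows the table on its domain and the latest hypothesis of the BC-learner (or program 0, if there is none) elsewhere. Pass on all other hypotheses of the approximator unchanged. Extending a partial function preserves $n$-goodness, so the bounds remain valid. On a valid description of $f\in S$, almost all outputs join a table contained in $f$ with a program for $f$. $\square$

An Ex-learner is *consistent on $S$* if, on every finite sequence of examples of any $f\in S$, it outputs a program which is correct on these examples. Menzel and Stephan showed that every class with an Ex+DF-learner has such a learner [14, Theorem 5.4], and proved the converse for dense classes. The construction above gives the exact statement for all classes.

**Corollary 4.5 (Syntactic Convergence).** *$S$ has an Ex+DF-learner iff it has both a DF-approximator and an Ex-learner consistent on $S$. The same holds with PAC in place of DF.*

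*Proof.* Necessity is the cited theorem. For sufficiency, use the consistent learner as $M$ in the construction for (2) $\Rightarrow$ (3). In step 2, output its program whenever this is the same before and after the block. The program is then correct on the block, which for a fixed program that is not $n$-good has probability at most $\exp(-\frac m{n+1})\le\beta(m,n)$. So the estimates remain valid. On a valid description, almost all stages output the limit of $M$. $\square$

Thus, in passing from Ex to BC, the consistency requirement moves from programs to rules of arbitrary order.

## 5 Recursive Rules and Stars

A class *has recursive samples* if the set of its samples is recursive. Dense classes are examples, since all finite functions are samples of them. A dense class has an Ex+DF-learner iff it is contained in a numbering with a recursive graph [14, Theorem 5.5]. Such a numbering is a uniformly recursive sequence of rules of order 1. For BC-learning all orders are admitted, and in the $\{0,1\}$-valued case the order has a familiar meaning.

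**Definition 5.1 (Star Number [10]).** Let $C\subseteq\{0,1\}^{\mathbb N}$. A **star** of size $k$ in $C$ is a $k$-element sample of $C$ which remains a sample when any single value is flipped. The **star number** of $C$ is the supremum of the sizes of its stars.

Every restriction of a star is a star. Classes $C_i\subseteq\{0,1\}^{\mathbb N}$ are *uniformly $\Pi^0_1$* if one can enumerate, given $i$, finite functions whose extensions make up the complement of $C_i$. By compactness one can then enumerate all finite $\{0,1\}$-valued functions which are not samples of $C_i$.

**Theorem 5.2 (Classes with Recursive Samples).** *Let $S$ be BC-learnable and have recursive samples. Then (a) and (b) are equivalent, and for $\{0,1\}$-valued $S$ they are equivalent to (c).*

(a) *$S$ has a BC+DF-learner.*

(b) *There is a uniformly recursive sequence of rules such that every $f\in S$ is described by one of them.*

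(c) *There are uniformly $\Pi^0_1$ classes $C_i$ covering $S$ and a recursive sequence $k_i\ge1$ such that $C_i$ has no star of size $k_i$.*

*The assumption on samples is needed only to derive (b) and (c) from (a).*

*Proof.* (a) $\Rightarrow$ (b). Let $M$ be a consistent rule learner for $S$. For every finite sequence $\alpha$ whose examples form a sample of $S$, we define a rule $R_\alpha$ of the same order $k$ as the rule $R=M(\alpha)$. For a $k$-element $\rho$, listed by increasing arguments, put $(\rho,x)$ into $R_\alpha$ iff

- the examples in $\alpha\rho$ form a sample of $S$,
- $M(\alpha\rho)=M(\alpha)$, and
- $x=x(\rho)$ in the enumeration of $R$.

The first condition is decidable. If it holds, so is the second. If both hold, $R$ is complete on $\rho$ and $x(\rho)$ can be found. Hence the $R_\alpha$ are uniformly recursive.

Let $f\in S$. As in [2], there is a sequence $\alpha$ of examples of $f$ with $M(\alpha\gamma)=M(\alpha)$ for all finite sequences $\gamma$ of examples of $f$. Otherwise we could alternately force a change of output and append the next example of $f$, and $M$ would diverge on a valid description. For this $\alpha$ the rule $R$ describes $f$. So $R_\alpha\subseteq R$ is sound for $f$, and by its definition it is complete on $f$.

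(b) $\Rightarrow$ (a). We verify condition (2) of Theorem 4.4. On $m$ examples forming $\tau$, the rule learner outputs the first $R_i$ which is complete on $\tau$ and satisfies the third condition in part (c) of the proof of Proposition 4.2. A rule describing $f$ always qualifies, and any other rule is eventually rejected for good.

The approximator again works in stages $n$ and rounds $j$. It reads a block of $m=m(n,j)$ examples and checks whether some $R_i$ with $i<m$ compresses it. If so, it outputs a resulting table and ends the stage. By Proposition 3.4(b) and inequality (1), this table fails to be $n$-good with probability at most $\frac1{4(n+1)}$. If $R_i$ describes $f$, then by Proposition 3.4(a) every stage ends by round $\max(i+1,m_{k_i})$, whatever the examples are. This gives the bounds $s_{f,n}$.

(b) $\Rightarrow$ (c). Let $C_i$ consist of the $\{0,1\}$-valued functions described by $R_i$. These classes are uniformly $\Pi^0_1$. If $\rho$ is a $k_i$-element sample of $C_i$, completeness gives a pair $(\rho,x)\in R_i$. By soundness, flipping the value at $x$ does not give a sample of $C_i$. So $\rho$ is not a star.

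(c) $\Rightarrow$ (b). Given $i$ and a set $X$ of $k_i$ points, enumerate the non-samples of $C_i$. Stop when, for each $\rho:X\to\{0,1\}$, either $\rho$ or a function obtained from it by one flip has appeared. This happens because $C_i$ has no star of size $k_i$. For these $\rho$, put $(\rho,x)$ into $R_i$ iff the flip of $\rho$ at $x$ has appeared by then. The $R_i$ are uniformly recursive.

Let $f\in C_i$. If $(\rho,x)\in R_i$ and $\rho-x\subseteq f$, then $\rho\subseteq f$, since the flip is not a sample. If $\rho\subseteq f$ has $k_i$ elements, then $\rho$ never appears, so one of its flips did. Thus $R_i$ describes $f$. $\square$

If finitely many rules suffice in (b), the bounds do not depend on $f$ and we obtain a BC+PAC-learner.

**Example 5.3 (Intervals).** *Identify $\mathbb N$ effectively with $\mathbb Q$. Every BC-learnable class of characteristic functions of finite unions of intervals, with real endpoints, has a BC+DF-learner.*

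*Proof.* For finite $F\subseteq\mathbb Q$, let $C_F$ consist of the functions which show neither of the patterns $010$, $101$ within any of the $|F|+1$ intervals of $\mathbb Q\setminus F$. These classes are uniformly $\Pi^0_1$. A function in question belongs to $C_F$ as soon as $F$ meets each maximal interval on which it is constant.

A star in $C_F$ has at most four points in each interval of $\mathbb Q\setminus F$. Indeed, among five points three carry the same value, and the middle one of these cannot be flipped. So the star number is at most $5|F|+4$, and (c) holds. $\square$

In the other direction, large stars in every neighbourhood always produce a counterexample.

**Theorem 5.4 (Stars Everywhere).** *Let $C\subseteq\{0,1\}^{\mathbb N}$ be non-empty and closed, with recursive samples. Suppose that $C_\sigma$ has infinite star number for every sample $\sigma$ of $C$. Then some Ex-learnable $S\subseteq C$ has no BC+DF-learner.*

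*Proof.* The lexicographically least extensions in $C$ of its samples form a uniformly recursive sequence of functions $g_0,g_1,\dots$.

*The tree.* We build a recursive tree of samples with the empty function at level 0. For a node $\sigma$ at level $l$, find a star $\rho$ of size $l+1$ in $C_\sigma$. Let $\eta$ run through $\rho$ and its $l+1$ flips. For each $\eta$, choose as a child of $\sigma$ a sample which extends $\sigma\cup\eta$, is defined on $0,\dots,l$, and is incompatible with $g_l$. This is possible since $C_{\sigma\cup\eta}$ has more than one member. Call the child belonging to $\rho$ *central*.

The nodes of one level are pairwise incompatible, and the union of an infinite path is a member of $C$. Let $u_j$ be the node reached by $j$ central steps followed by a step to the first non-central child. The $u_j$ are pairwise incompatible.

*The class.* Suppose that, effectively in $j$, we generate a finite or infinite path starting at $u_j$. Its union $\psi_j$ is partial recursive, uniformly in $j$. Let
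$$S=\{g_0,g_1,\dots\}\cup\{\psi_j:\text{path }j\text{ is infinite}\}.$$
Then $S\subseteq C$, and $S$ has the same samples as $C$.

However the paths are generated, $S$ is Ex-learnable. Given $m$ examples forming $\tau$, check whether for some $l\le m$ all nodes of level $l$ are incompatible with $\tau$. If so, output a program for the first $g_i$ extending $\tau$. If not, and $u_j\subseteq\tau$ for some $j\le m$, output a program for $\psi_j$. Otherwise output $?$. On $g_l$ the first case eventually applies, because of level $l+1$, and the enumeration converges correctly. On a total $\psi_j$ the first case never applies, and the second eventually does.

*The paths.* Path $j$ treats $j$ as a program for a uniformly recursive sequence of rules $R_i$, and handles $i=0,1,\dots$ in turn. It computes $k_i$ and takes central steps until the star at the current node has size at least $k_i$. Let $\rho'$ consist of the first $k_i$ elements of this star.

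- If $(\rho',x)\in R_i$ for some $x$, the path goes to the child flipped at the least such $x$. Then $R_i$ is unsound for every extension of this child.
- Otherwise it goes to the central child. Then $R_i$ is incomplete on every extension of this child.

If $j$ really is such a program, the path is infinite, and $\psi_j\in S$ is described by no $R_i$. So $S$ violates Theorem 5.2(b). $\square$

Now identify $\mathbb N$ effectively with $\mathbb Q^2$. Call $f:\mathbb Q^2\to\{0,1\}$ a *halfplane* if on every finite set its ones can be strictly separated from its zeros by a line. This closed class contains the ordinary halfplanes and their limiting cases, namely the constants and halfplanes including part of their boundary.

**Example 5.5 (Halfplanes).** *There is a class of halfplanes which is Ex-learnable and has a PAC-approximator, but has no BC+DF-learner.*

*Proof.* Linear programming decides whether a finite function is a sample and, if so, finds a rational halfplane extending it. The class of halfplanes has VC-dimension 3. For a class of finite VC-dimension, any member consistent with sufficiently many examples is $n$-good with probability greater than $\frac n{n+1}$, where the number of examples is computable from $n$ and the dimension [3]. So every class of halfplanes has a PAC-approximator.

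It remains to check the hypothesis of Theorem 5.4, by a local version of the familiar example of points on a convex arc [5]. Let $\sigma$ be a sample. In suitable rational affine coordinates $(u,v)$ it is realized by $v>0$, with none of its points on the axis $v=0$. For rational $c>0$ and $t=1,\dots,k$, consider
$$P_t=(t,-ct^2),\qquad H_t=\{(u,v):v>ct^2-2ctu-\tfrac c2\}.$$
Then $P_{t'}\in H_t$ iff $(t-t')^2<\frac12$, that is, iff $t'=t$. The halfplane $v>0$ contains no $P_t$. For small $c$, all $H_t$ realize $\sigma$. So the points $P_t$, labelled 0, form a star among the halfplanes extending $\sigma$. $\square$

The two conditions on stars are complementary once questions of effectivity are absorbed into an oracle. In the next statement, "relative to $B$" means that learners and programs may both consult $B$.

**Corollary 5.6 (Dichotomy).** *For every closed $C\subseteq\{0,1\}^{\mathbb N}$ there is an oracle $A$ such that for all $B\ge_TA$ the following are equivalent.*

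(1) *$C$ is a countable union of classes of finite star number.*

(2) *Relative to $B$, every BC-learnable subclass of $C$ has a BC+DF-learner.*

(3) *Relative to $B$, every Ex-learnable subclass of $C$ has a BC+DF-learner.*

*Proof.* All the preceding proofs relativize, and (2) implies (3). Call a class *small* if it has property (1).

Suppose $C$ is small. Taking closures does not change samples, so $C$ is covered by countably many closed classes of finite star number. Let $A$ code their samples and star numbers. Then (2) follows from (c) $\Rightarrow$ (a) in Theorem 5.2.

Suppose $C$ is not small. Remove from $C$ every $C_\sigma$ which is small. The removed part is small, so the closed remainder $K$ is non-empty. For any sample $\sigma$ of $K$, the class $K_\sigma$ has infinite star number. Otherwise $C_\sigma\subseteq K_\sigma\cup(C\setminus K)$ would be small and would have been removed. Let $A$ code the samples of $K$. By Theorem 5.4, (3) fails. $\square$

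**Remark 5.7 (Independence of the Conditions).** None of the three requirements in Theorem 4.4(2) follows from the other two.

- The class of Example 5.5 lacks only the rule learner.
- The class $\{\hat f:f\in\mathrm{REC}\}$ lacks only BC-learnability. One recursive rule describes all its members. But examples and programs translate between $f$ and $\hat f$, and REC is not BC-learnable [1,4].
- The self-describing functions $\{f\in\mathrm{REC}:\varphi_{f(0)}=f\}$ lack only the approximator. Their rule learner uses empty rules of large order until $f(0)$ is seen. By the recursion theorem, every recursive function is $x\mapsto f(x+1)$ for a self-describing $f$, and Soloveichik [17] showed that the $\{0,1\}$-valued recursive functions admit no computable learner with distribution-independent bounds.

Furthermore, if $S$ is BC-learnable but not Ex-learnable [4], then $\{\hat f:f\in S\}$ has a BC+PAC-learner and is not Ex-learnable. So BC+DF and Ex are incomparable.

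## 6 Anomalies

One might hope that the failure for halfplanes concerns only a few values of each hypothesis. Tolerating finitely many errors does remove the conflict, but tolerating a fixed number does not.

**Theorem 6.1 (Finitely Many Errors).** *Every $S\subseteq\mathrm{REC}$ with a DF-approximator has a BC$^*$+DF-learner.*

*Proof.* By a theorem of Harrington [4], some learner $L$ BC$^*$-learns all of REC. In stage $n$, run the approximator on new examples until it gives its hypothesis number $4n+3$, say $a$. Then read $m$ more examples, where $(1-\frac1{2n+2})^m\le\frac1{4n+4}$, and let $t$ be their largest argument. Output a program which follows $\varphi_a$ on arguments up to $t$, and the latest hypothesis of $L$ (or program 0) above $t$.

Let $t_0$ be least with $pr(\{x:x>t_0\})<\frac1{2n+2}$. Then $pr(\{x:x\ge t_0\})\ge\frac1{2n+2}$, so $t<t_0$ has probability at most $\frac1{4n+4}$. If $t\ge t_0$ and $a$ is $(4n+3)$-good, the output is $n$-good. Lateness is bounded as in the proof of Theorem 4.4. The three failure probabilities again add up to less than $\frac1{n+1}$.

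In particular, all stages end with probability 1. Each output differs from a hypothesis of $L$ at only finitely many places, apart from the initial default. So under a fair distribution the new learner BC$^*$-learns every $f\in S$ with probability 1. $\square$

**Theorem 6.2 (Unboundedly Many Errors).** *There is an Ex-learnable class $S$ of halfplanes with the following property. For every DF-approximator of $S$ there are an $f\in S$ and a fair distribution under which, with probability 1, for every $a$ infinitely many hypotheses give a wrong value at more than $a$ points. In particular, $S$ has no BC$^a$+DF-learner for any $a$.*

*Proof.* In Example 5.5, no $P_t$ lies on any of the boundary lines used. So each $P_t$ can be replaced by a *petal* of $k$ nearby rational points, which are flipped together. Build the tree of Theorem 5.4 using, at level $l$, such a star with $k=l+1$ petals of $k$ points each. The class $S$ is defined as there and is Ex-learnable. Only the paths are new.

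Path $j$ simulates the $j$'th program as a learner $L$. It maintains a rational measure $\mu$ on the domain of the current node, of total mass $1-\epsilon<1$. It starts at $u_j$ with $\mu=0$ and $\epsilon=1$, and runs through phases $r=0,1,\dots$. With $\delta=2^{-r}$, phase $r$ is as follows.

1. Take central steps until the level exceeds $4^r$. Choose $n\ge r$ with $\frac1{n+1}\le\delta\epsilon$.
2. Let $\rho$ be the star at the current node, $k$ its number of petals, $s=\lfloor\sqrt k\rfloor$, and $\nu$ the uniform distribution on $dom(\rho)$. Let $Q$ draw arguments according to $\mu+\epsilon\nu$ and label them according to the central child.
3. Compute the probability under $Q$ that $L$ outputs $e_n$ within $s$ examples. If it is at most $\frac n{n+1}$, move to the central child and return to 2.
4. Otherwise search for a petal $X$ such that the following event $E_r$ has probability greater than $1-6\delta$ under $Q$: *$e_n$ is output within $s$ examples, and $\varphi_{e_n}$ converges to the value of $\rho$ on at least half of $X$.* Move to the child flipped on $X$.
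5. Put $\epsilon'=\frac{\epsilon\delta}{2s}$. Add to $\mu$ the measure $(\epsilon-2\epsilon')\nu$ and a mass $\epsilon'$ at the point with number $r$. Replace $\epsilon$ by $\epsilon'$.

Assume that $L$ is a DF-approximator of $S$. All simulated data are samples of $S$, so the computations in step 3 end by Fact 2.3(a).

The search in step 4 ends, too. Since the central child is a sample of $S$, the guarantee of $L$ applies to $Q$. Together with the outcome of step 3, it shows that with probability greater than $1-2\delta$, $e_n$ is output within $s$ examples and is $n$-good. It then misses less than a fraction $\delta$ of $\rho$. Count all of $\rho$ as missed when $e_n$ is not output in time. The expected fraction missed is less than $3\delta$, so the same is true on some petal. By Markov's inequality, this petal satisfies the condition in step 4, which is r.e.

Suppose a phase returned to step 2 infinitely often. Then the path would be infinite, and $\psi_j\in S$ would extend all the central children involved. For one $n$ and arbitrarily large $s$ there would be a distribution under which $e_n$ appears within $s$ examples of $\psi_j$ with probability at most $\frac n{n+1}$. This contradicts the existence of $s_{\psi_j,n}$.

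So all phases end, and $f=\psi_j\in S$. As $\epsilon$ is at least halved in each phase, the measures $\mu$ increase to a distribution $pr$, which is fair by step 5.

Compare the final $Q$ of phase $r$ with the distribution of examples of $f$ under $pr$. Flipping the petal moves $Q$ by at most $\frac1k$. Replacing $\mu+\epsilon\nu$ by $pr$ moves it by at most $2\epsilon'\le\frac\delta s$. Since $k>4^r$, Fact 2.3(b) shows that the true probability of $E_r$ exceeds
$$1-6\delta-\frac sk-\delta\ \ge\ 1-8\cdot2^{-r}.$$
By the Borel–Cantelli lemma, with probability 1 almost all $E_r$ occur. When $E_r$ occurs, a hypothesis $e_n$ with $n\ge r$ gives a wrong value at more than $4^r/2$ points. $\square$

**Remark 6.3 (What Remains Open).** Theorem 5.2 needs an effective cover, and Corollary 5.6 obtains one by means of an oracle. We have not determined how strong this oracle must be for a closed class with recursive samples. Nor have we characterized BC$^a$+DF for fixed $a\ge1$. Finally, the block lengths of Section 3 were chosen for simplicity, and we make no claim that the resulting numbers of examples are optimal.
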